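# Estimating the Distribution of the Lengths of Memory Words

Claude

*Autonomous unpublished manuscript*

*Abstract*—The memory length $K$ of a stationary process is the number of recent letters needed to determine the conditional distribution of the next letter. Morvai and Weiss estimated the essential supremum of $K$ from one sample of an arbitrary stationary ergodic process with a finite or countable alphabet. For the same class we estimate the whole distribution of $K$. The estimate recovers the essential supremum and every moment almost surely. When $EK<\infty$, its tail eventually stays below $1+\epsilon$ times the true tail at all lengths simultaneously.

For a countably infinite alphabet we prove a converse. On the class of processes with $EK<\infty$ or $kP(K>k)\to\infty$, a function of the distribution of $K$ has a consistent estimator if and only if substituting our estimate into it is consistent. We describe these functions by an explicit continuity condition. For the remaining distributions our necessary and sufficient conditions differ. They still decide which integer valued functions, and which nonnegative expectations $Ef(K)$, can be estimated for all stationary ergodic processes on such an alphabet.

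## I. INTRODUCTION

Let $\{X_n\}$ be a stationary ergodic process with a finite or countable alphabet, and write $X_i^j=(X_i,\dots,X_j)$. A word $w$ is a memory word if, once the past is known to end with $w$, the earlier letters say nothing more about the next one. The memory length $K$ is the length of the shortest memory word with which $X_{-\infty}^0$ ends, and is infinite if there is none. The finite values of $K$ are the lengths of the minimal memory words, the contexts of Bühlmann and Wyner [2]. Its essential supremum is the Markov order. We ask which features of the distribution $\mu$ of $K$ can be learned from $X_1^n$ as $n$ grows.

The closest work is that of Morvai and Weiss [12], following [9]. They showed that the order can be estimated universally and that, on an infinite alphabet, the length of the shortest memory word cannot. They also gave tests for single memory words [11] and for sets of them [13]. One cannot decide whether the order is finite (Bailey [1]), or whether $K$ is almost surely finite [10]. For finite alphabets, see Csiszár and Shields [4] on the order and Csiszár and Talata [5] on truncated context trees. In that setting Gallo and Leonardi [7] determined the weighted Hamming metrics in which the context tree can be estimated.

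Section II gives an estimator of $\mu$ whose consistency contains the main theorem of [12], under the same assumptions. Section III shows, for an infinite alphabet, that this one estimator yields every function of $\mu$ that can be estimated on the class of processes with $EK<\infty$ or $kP(K>k)\to\infty$. The exact condition on the function is different in these two ranges. For example, $\sup_k k^pP(K>k)$ can be estimated universally for $p>1$, but not for $0<p<1$. It also follows that every universally estimable integer valued function of $\mu$ is a function of the order. We do not obtain the exact condition at distributions with $EK=\infty$ and $\liminf kP(K>k)<\infty$. Auxiliary lemmas are collected in the Appendix.

## II. ESTIMATING THE DISTRIBUTION OF THE MEMORY LENGTH OF A PROCESS

Let $\{X_n\}_{n=-\infty}^\infty$ be stationary and ergodic, with values in a finite or countable set $\mathcal X$. Write $p(w)$ for the probability of a word and $p(x|w)=p(wx)/p(w)$.

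*Definition 2.1:* A word $w$ with $p(w)>0$ is a *memory word* if $p(x|zw)=p(x|w)$ for all letters $x$ and all words $z$ with $p(zw)>0$. Let $K_t$ be the length of the shortest suffix of $X_{-\infty}^t$ that is a memory word, or $\infty$ if there is none. The distribution $\mu$ of $K=K_0$ is the *memory law* of the process.

By martingale convergence, $w$ is a memory word exactly when the conditional distribution of $X_1$ given $X_{-\infty}^0$ is almost surely constant on the pasts ending with $w$. A left extension of a memory word is again one, provided it has positive probability.

The empty word is a memory word only for an independent process. Accordingly, a *law* will mean either the point mass $\delta_0$ or a probability measure on $\{1,2,\dots,\infty\}$. For any finite measure $\nu$ on $\{0,1,\dots,\infty\}$ put $\bar\nu(k)=\nu((k,\infty])$. The *order* of a law is
$$\operatorname{ord}\nu=\inf\{k\ge0:\bar\nu(k)=0\},$$
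so that $\operatorname{ord}\mu=\operatorname{ess\,sup}K$. A *weight* is a nondecreasing function $\phi:\{0,1,\dots\}\to[0,\infty)$, extended by $\phi(\infty)=\lim_k\phi(k)$. For every law $\nu$,
$$\int\phi\,d\nu=\phi(0)+\sum_{k\ge0}\big(\phi(k+1)-\phi(k)\big)\bar\nu(k).\tag{1}$$

We begin with a variant of the word test of [11]. Let $N_n(u)$ count the times $t$ with $|u|\le t<n$ and $X_{t-|u|+1}^t=u$. Let $N_n(u,x)$ count those among them with $X_{t+1}=x$. Fix an enumeration of all triples $(z,w,x)$ consisting of two words and a letter. For each of the first $n$ triples that satisfies
$$|N_n(zw,x)N_n(w)-N_n(w,x)N_n(zw)|>2n^{5/3},\tag{2}$$
reject $w$ and all its suffixes, including the empty word. Let $\mathcal R_n$ be the set of rejected words.

Define the estimate $\mu_n$ through its tails:
$$\bar\mu_n(k)=\min_{ne^{-k^2}\le m\le n}\ \frac1m\,\#\{\max(k,1)\le t\le m:\ X_{t-k+1}^t\in\mathcal R_n\}.$$
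These numbers are nonincreasing in $k$ and equal $0$ or $1$ at $k=0$. They vanish when $\lceil ne^{-k^2}\rceil<k$. Hence $\mu_n$ is a law of finite order. The minimum over $m$ protects against rare long memory words that happen to be overrepresented in the sample.

*Theorem 2.1:* For every stationary ergodic process with a finite or countable alphabet, each of the following holds almost surely.

(a) $\bar\mu_n(k)\to P(K>k)$ for every $k$.

(b) $\operatorname{ord}\mu_n\to\operatorname{ess\,sup}K$.

(c) For any given weight $\phi$, $\int\phi\,d\mu_n\to E\phi(K)$, whether the limit is finite or not.

(d) If $EK<\infty$, then for every $\epsilon>0$ and all sufficiently large $n$,
$$\bar\mu_n(k)\le(1+\epsilon)P(K>k)\quad\text{for all }k\ge0.$$

PROOF: Suppose that $w$ is a memory word. For $u=w$ and $u=zw$, the quantity
$$D_n(u)=N_n(u,x)-p(x|w)N_n(u)$$
is a sum of at most $n$ martingale differences bounded by one. The expression inside the absolute value in (2) equals $D_n(zw)N_n(w)-D_n(w)N_n(zw)$. By Lemma 4.1, the probability that $\mathcal R_n$ contains a memory word is therefore at most $4n\exp(-n^{1/3}/2)$. This is summable. So almost surely there is an $n_0$ such that, for all $n\ge n_0$ and all $k$,
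$$\bar\mu_n(k)\le\frac1m\#\{1\le t\le m:K_t>k\}\qquad\text{whenever } ne^{-k^2}\le m\le n.\tag{3}$$

If $p(w)>0$ and $w$ is not a memory word, then for some $z,x$ the left side of (2), divided by $n^2$, has a positive limit. Thus $w\in\mathcal R_n$ eventually. For any finite set of such words of length $k$, the ergodic theorem shows that $\liminf\bar\mu_n(k)$ is at least its probability, because $ne^{-k^2}\to\infty$. Hence $\liminf\bar\mu_n(k)\ge\bar\mu(k)$. Together with (3) for $m=n$, this proves (a).

By (3), $\operatorname{ord}\mu_n\le\operatorname{ord}\mu$ for $n\ge n_0$, and (b) follows from (a). By (1) and (3), $\int\phi\,d\mu_n\le n^{-1}\sum_{t=1}^n\phi(K_t)$ for $n\ge n_0$. The ergodic theorem now gives the upper bound in (c). The lower bound follows from (a), (1) and Fatou's lemma.

For (d) we cut the sample into independent cycles. The cutting times are of the kind used by Comets, Fernández and Ferrari [3] and by Gallo [6]. Here their existence requires only $EK<\infty$.

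Choose $r\ge1$ with $\sum_{k\ge r}\bar\mu(k)<1$. With positive probability, $K_t\le t+r$ for all $t\ge0$. So for some word $w$ of length $r$ the events
$$A_s=\{X_{s-r+1}^s=w,\text{ and }X_{s-r+1}^t\text{ is a memory word for all }t\ge s\}$$
have probability $\theta>0$. Let $0\le\tau_0<\tau_1<\cdots$ be the nonnegative times at which they occur. By ergodicity, $\tau_N/N\to1/\theta$.

Call $x_1^m$ admissible if $w,wx_1,\dots,wx_1^m$ are all memory words. Given a past ending with $w$, such a string follows with probability $\prod_i p(x_i|wx_1^{i-1})$. Sum over the admissible extensions of a fixed string and let $m\to\infty$. This gives, first for cylinders $C$ and then for all measurable $C$,
$$P\big(A_s\cap\{X_{s+1}^\infty\in C\}\,\big|\,X_{-\infty}^s\big)=c(C)\,1\{X_{s-r+1}^s=w\},$$
where $c(C)$ is a constant independent of $s$. Thus, conditionally on $A_s$, the future is independent of the past and has a fixed distribution.

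On $A_s$, the occurrence of $A_{s'}$ for $s'<s$ is decided by $X_{-\infty}^s$. Indeed, for $t\ge s$ the word $X_{s'-r+1}^t$ extends the memory word $X_{s-r+1}^t$. Decomposing according to the value of $\tau_i$, we see that the future after $\tau_i$ is independent of $(\tau_0,\dots,\tau_i,X_{-\infty}^{\tau_i})$ and has a fixed distribution. That future determines $\tau_{i+1}-\tau_i$ and the sequence $(K_{\tau_i+t})_{t\ge0}$. For each $k$, the variables
$$Z_i(k)=\#\{\tau_{i-1}\le t<\tau_i:K_t>k\},\qquad i\ge1,$$
are therefore independent and identically distributed. Let $S_N(k)$ be their partial sums. The ergodic theorem gives $S_N(k)/N\to\bar\mu(k)/\theta$, so this limit is their mean.

Fix $0<\epsilon<1$ and put
$$H_k=\sum_{N\ge1}\frac1N\,1\{S_N(k)>(1+\epsilon)N\bar\mu(k)/\theta\}.$$
Lemma 4.2 gives $EH_k\le1+2\epsilon^{-2}$ for every $k$. By Markov's inequality and the Borel–Cantelli lemma, almost surely there is a $k_0\ge3$ such that $H_k\le k^2/2$ for $k\ge k_0$. Enlarge $k_0$ so that $K_t\le k_0$ for $0\le t<\tau_0$, so that $2\theta(k_0-1)\ge1$, and so that
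$$\frac{N}{(1+\epsilon)\theta}\le\tau_N-1\le\frac{2N}{\theta}\qquad\text{for }N\ge2\theta(k_0-1).\tag{4}$$

Let $k\ge k_0$ and $n\ge n_0$, and suppose that $\bar\mu_n(k)>0$. Then $ne^{-k^2}>k-1$. The sum of $1/N$ over $2\theta ne^{-k^2}\le N\le\theta n/2$ is at least $k^2-\log8$, which exceeds $H_k$. Some $N$ in this range therefore satisfies $S_N(k)\le(1+\epsilon)N\bar\mu(k)/\theta$. By (4), $m=\tau_N-1$ is allowed in (3), and
$$\bar\mu_n(k)\le S_N(k)/m\le(1+\epsilon)^2\bar\mu(k).$$
The finitely many $k<k_0$ are covered by (a) and (b). Since $\epsilon$ is arbitrary, (d) follows. ∎

**Remark.** Part (b) is the conclusion of Theorem 2.1 of [12]. Parts (a)–(c) use only the word test and the ergodic theorem. Part (d) is of a different nature: Theorem 3.3 will show that on an infinite alphabet no estimator satisfies both (a) and the conclusion of (d) for all stationary ergodic processes.

## III. LIMITATIONS ON ESTIMATING FUNCTIONS OF THE MEMORY LAW

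In this section $\mathcal X$ is countably infinite. We first name the two modes of convergence supplied by Theorem 2.1.

*Definition 3.1:* For a law $\mu$ and $0<\epsilon<1$, let $\mathcal V_\epsilon$ be the set of laws $\nu$ of finite order such that $|\bar\nu(k)-\bar\mu(k)|\le\epsilon$ for $k\le1/\epsilon$. A *narrow neighborhood* of $\mu$ is a set
$$\{\nu\in\mathcal V_\epsilon:\ \bar\nu(k)\le(1+\epsilon)\bar\mu(k)\text{ for all }k\}.$$
A *wide neighborhood* of $\mu$ is a set
$$\Big\{\nu\in\mathcal V_\epsilon:\ \int\phi\,d\nu\le\int\phi\,d\mu+\epsilon\Big\},$$
where $\phi$ is a $\mu$-integrable weight. A function $\Phi$ from laws to a metric space is *narrowly* (*widely*) *continuous* at $\mu$ if, for each $c>0$, it stays within $c$ of $\Phi(\mu)$ on some narrow (wide) neighborhood of $\mu$.

The following theorem says that a process with memory law exactly $\mu$ can imitate, at infinitely many sample sizes, Markov chains with prescribed nearby laws.

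*Theorem 3.1:* Let $\mu\ne\delta_0$ be a law and $\mathcal B$ a set of laws of finite order. Assume one of the following.

(A) $\mathcal B$ meets every narrow neighborhood of $\mu$.

(B) $\mu(\infty)=0$, $k\bar\mu(k)\to\infty$, and $\mathcal B$ meets every wide neighborhood of $\mu$.

Let $\mathcal E_n\subset\mathcal X^n$. Suppose that $P(X_1^n\in\mathcal E_n)\to1$ for every stationary mixing Markov chain that uses finitely many letters and has its memory law in $\mathcal B$. Then there is a stationary mixing process with memory law $\mu$ for which
$$\limsup_{n\to\infty}P(X_1^n\in\mathcal E_n)=1.$$

PROOF: As in [1] and [12], we build the process in stages, each hardly visible at the sample sizes already used. There are three devices. A faint dependence on a remote letter raises the memory length (compare [7], [11]). Rare long runs of new letters adjust its distribution. In case (B), the process switches slowly between several Markov chains (for slow switching compare Ryabko [14]). The main task is to keep exact account of the memory lengths. Null sets are ignored throughout.

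*Prescribing the memory length.* Let $W$ be a stationary process with countably many values, called the skeleton. Let the $U_t$ be fair signs and the $\xi_t$ uniform on $[-1,1]$, all independent of each other and of $W$. Given a function $h$ of $(W_{-\infty}^0,U_{-\infty}^0)$ with $|h|\le1/2$, put
$$Y_{t+1}=\operatorname{sign}\big(h(W_{-\infty}^t,U_{-\infty}^t)-\xi_{t+1}\big),\qquad X_t=(W_t,U_t,Y_t).\tag{5}$$
If $W$ is mixing then so is $X$, as a factor of a product of mixing processes.

A *depth* is a positive integer valued function $L$ of $(W_{-\infty}^0,U_{-\infty}^0)$ such that $\{L=k\}$ is determined by $W_{1-k}^0$ and $U_{2-k}^0$. Lemma 4.4 computes the memory length of $X$ when $h$ is a suitable sum of terms $\eta U_{1-L}$.

Our skeletons will be sequences of independent *levels*. The letters of a level are $\circ$ (blank), $?$, and triples $(i,k,l)$ of positive integers, where $l=\infty$ is also allowed. At each time only finitely many levels will be nonblank. All our processes thus use one countable alphabet, which we identify with $\mathcal X$. By independence, the memory length of a skeleton is at most the supremum of those of its levels.

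*A single level.* The parameters are numbers $0<b<1$ and $0<\gamma\le1-b$, positive numbers $\lambda_1,\dots,\lambda_r$ with sum one, finitely supported distributions $\psi_1,\dots,\psi_r$ on pairs $(k,l)$, and a positive integer $D$.

Start with a stationary Markov chain on $\{\circ,?,*\}$. From $\circ$ it moves to $?$ with probability $\gamma$ and otherwise stays. From $?$ it moves to $*$. From $*$ it moves to $\circ$ with probability $b\gamma/((1+\gamma)(1-b))$ and otherwise stays. The stationary probabilities are $b/(1+\gamma)$, $b\gamma/(1+\gamma)$ and $1-b$.

Give each run of $*$ a regime $i$. It inherits the regime of the previous run if the intervening run of blanks has length at most $D$. Otherwise its regime is drawn afresh from $(\lambda_i)$. Then draw $(k,l)$ from $\psi_i$ and replace every $*$ in the run by $(i,k,l)$. Call the result $V$, and let $V^{(i)}$ be the process obtained when all regimes equal $i$.

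These processes are mixing, being factors of the product of the three state chain and an independent sequence. The following properties are immediate from the construction.

- Each $V^{(i)}$ is a first order Markov chain, and $P(V_0=(i,k,l))=(1-b)\lambda_i\psi_i(k,l)$.
- Every letter of $V$ other than $?$ is a memory word. If $V_0={?}$ and the preceding run of blanks has length $N$, then the last $2+\min(N,D)$ letters form a memory word. Given $V_0={?}$, the variable $N$ is geometric with mean $1/\gamma$.
- On the time interval $[0,D]$, the distribution of $V$ is the $(\lambda_i)$-mixture of those of the $V^{(i)}$. Indeed, given the three state chain, all runs of $*$ meeting this interval share one regime, which has distribution $(\lambda_i)$.

*The induction.* Write $\langle L;C\rangle$ for the measure $k\mapsto P(\{L=k\}\cap C)$. After stage $j$ we shall have:

- a skeleton $W^j=(V^1,\dots,V^j,\circ,\circ,\dots)$ and a function $h^j$;
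- events $\Gamma_j$ and $I_j$ determined by $W^j_0$;
- a bounded depth $L_j$ and a *target* $M_j\ge L_j$, which is infinite on $I_j$ and agrees with a bounded depth elsewhere;
- a sample size $n_j$ and numbers $\eta_j>0$ and $s_j,\kappa_j\in(0,1)$.

We require that $P(\Gamma_j)<1$, with $\Gamma_j$ empty in case (A). The memory length of $W^j$ must be at most $M_j$, and at most one off $\Gamma_j$. Finally we require the inequality of measures
$$\rho_j:=\langle M_j;\Gamma_j\rangle+s_j\langle M_j;\Gamma_j^c\rangle\le(1-\kappa_j)\mu.\tag{6}$$

To start, let $l_0$ be an atom of $\mu$. Take $W^0$ blank, $\Gamma_0$ empty, $L_0=1$, $M_0=l_0$, $h^0=0$, $n_0=0$, $\eta_0=1$, $s_0=\mu(l_0)/2$ and $\kappa_0=1/2$. In passing from stage $j$ to stage $j+1$ we drop the index $j$ and mark the new objects with primes.

*Step 1: choosing laws in $\mathcal B$.* Choose $s'\in(s,1)$ with $1-s'\le\min(2^{-j-1},\kappa/2)$. Put $b=s/s'$ and $\kappa'=(1-s')\kappa/4$. By (6),
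$$\tilde\rho:=\langle M;\Gamma\rangle+b\langle M;\Gamma^c\rangle\le\rho/s'\le(1-\kappa/2)\mu.$$
Let $d>j$ be an integer bounding $L$ and the finite values of $M$. If $\mu(\infty)=0$, put $R=d$. Otherwise choose $R\ge d$ so that
$$(1+2^{d+1-R})(1-\kappa/2)<1,\qquad\bar\mu(R)-\mu(\infty)<\kappa'\mu(\infty).\tag{7}$$

For every $\epsilon$ there is a convex combination $\nu=\sum_{i=1}^r\lambda_i\nu_i$, with $\lambda_i>0$ and $\nu_i\in\mathcal B\cap\mathcal V_\epsilon$, such that $\bar\nu\le(1+\epsilon)\bar\mu$. In case (A) we take $r=1$, and in case (B) we use Lemma 4.3. Take $\epsilon\le\kappa'$ so small that
$$\nu_i(k)\ge(1-\kappa/2)\mu(k)\qquad\text{for all }i\text{ and all }k\le R.$$
If $\mu(\infty)>0$, require also that $\bar\nu(R)>(1+2^{d+1-R})(1-\kappa/2)\mu(\infty)$, which (7) allows.

Put $\tilde L=M$ off $I$. If $I$ is not null, then $\mu(\infty)>0$ by (6), so we are in case (A), and $bP(I)\le(1-\kappa/2)\mu(\infty)$. Define $\tilde L$ on $I$ by Lemma 4.5, with $q$ the restriction of $\nu/b$ to the integers above $R$. In either case $\tilde L$ is a bounded depth with $L\le\tilde L\le M$, and
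$$\sigma:=\langle\tilde L;\Gamma\rangle+b\langle\tilde L;\Gamma^c\rangle\le\nu_i\qquad\text{for every }i.$$

*Step 2: choosing targets for the remaining mass.* Each measure $\alpha_i=\nu_i-\sigma$ has total mass $(1-b)P(\Gamma^c)$ and finite support in the positive integers. Put $\alpha=\nu-\sigma$ and $\beta=(1-2\kappa')\mu-\rho\ge0$. We claim that
$$s'\bar\alpha(k)<\bar\beta(k)\qquad\text{whenever }\bar\alpha(k)>0.\tag{8}$$

Suppose first that $\mu(\infty)=0$ or $k\le R$. Then $\sigma$ and $\tilde\rho$ have the same tail at $k$. Since $s'\tilde\rho=\rho-(1-s')\langle M;\Gamma\rangle$, inequality (6) gives
$$s'\bar\alpha(k)\le\big[s'(1+\kappa')+(1-s')(1-\kappa)\big]\bar\mu(k)-\bar\rho(k)\le\bar\beta(k)-\kappa'\bar\mu(k).$$
This yields (8), because $\bar\alpha(k)>0$ implies $\bar\mu(k)>0$. If $\mu(\infty)>0$ and $k>R$, then by (7),
$$s'\bar\alpha(k)\le s'\bar\alpha(R)\le\bar\beta(R)-\kappa'\bar\mu(R)<\bar\beta(k).$$

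The finitely many inequalities (8) survive the restriction of $\beta$ to a large enough finite subset of $\{1,\dots,\infty\}$. Match the mass of $s'\alpha$ to that of this restriction, working from the largest values down. We obtain a finitely supported stochastic kernel $\pi(k,l)$, vanishing for $l<k$, with $s'\alpha\pi\le\beta$. Put
$$\psi_i(k,l)=\frac{\alpha_i(k)\pi(k,l)}{(1-b)P(\Gamma^c)}.$$

*Step 3: adding a level.* Let $d'$ be an integer bounding $\tilde L$. Choose positive numbers $\eta'\le\eta/3$ and $\gamma\le1-b$, both at most $2^{-j-1}/(n+1)$. In case (B) require also that
$$4\gamma\,E\big[1/\bar\mu(d'+2+N)\big]\le\kappa',\tag{9}$$
where $N$ is geometric with mean $1/\gamma$. This holds for small $\gamma$ because $1/\bar\mu(k)=o(k)$.

Adjoin an independent level. Let $F$ be the event that $\Gamma^c$ occurs and the current letter of the new level is a triple $(i,k,l)$. Define
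$$L'=k\ \text{ on }F,\qquad L'=\tilde L\ \text{ off }F,\qquad h'=h\,1_{F^c}+\eta'U_{1-L'}.$$
Unwinding this recursion gives a function of the form in Lemma 4.4. There $J$ is the last stage whose event $F$ occurs, or $J=1$ if there is none. The required monotonicity holds because $L'\ge L$ off $F$.

First use $V^{(i)}$ as the new level. The memory length of the skeleton is then at most one off $\Gamma$, and at most $M=L'$ on $\Gamma$. By Lemma 4.4, the process (5) has memory length $L'$. The distribution of $L'$ is $\sigma+\alpha_i=\nu_i$. So the process is a mixing Markov chain on finitely many letters, with memory law in $\mathcal B$.

Choose $n'>n$ so that each of these $r$ chains gives $\mathcal E_{n'}$ probability greater than $1-2^{-j-1}$. Now put $D=n'$ and let the actual new level be $V^{j+1}=V$. The sample $X_1^{n'}$ depends on this level only through $V_0^{n'}$. By the mixture property, the process of stage $j+1$ satisfies
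$$P(X_1^{n'}\in\mathcal E_{n'})>1-2^{-j-1}.\tag{10}$$

*Step 4: restoring the inductive conditions.* In case (A), let $\Gamma'$ be empty, and put $M'=l$ on $F$ and $M'=M$ off $F$. Here $V=V^{(1)}$ is a first order chain.

In case (B), let $\Gamma'=\Gamma\cup\{V_0={?}\}$, and define $M'$ in the same way except on $\{V_0={?}\}$. On that event put $G=\max(d',2+\min(N,D))$. For each of the finitely many nonnull events $C=\{V_0={?},\,G=m\}$, define $M'$ on $C$ by Lemma 4.5, with
$$d=R=m,\qquad q(k)=4P(C)\mu(k)/\bar\mu(m)\quad(k>m).$$
Then $M'>G$ on $\{V_0={?}\}$. Since $P(V_0={?})\le\gamma$, (9) gives $\langle M';V_0={?}\rangle\le\kappa'\mu$.

In both cases $M'\ge L'$, the event $I'=\{M'=\infty\}$ is determined by $W'_0$, and $P(\Gamma')<1$. The memory length of $W'$ is at most $M'$, and at most one off $\Gamma'$. Finally,
$$\rho'\le\langle M;\Gamma\rangle+s'b\langle M;\Gamma^c\rangle+s'\alpha\pi+\kappa'\mu\le\rho+\beta+\kappa'\mu=(1-\kappa')\mu.$$
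This completes the induction.

*The limit.* Let $b_i$ and $\gamma_i$ be the parameters of level $i$. For $i>j\ge1$, the probability that this level is nonblank somewhere in $[0,n_j]$ is at most
$$(1-b_i)+(n_j+1)\gamma_i\le(1-s_{i-1})+2^{-i}\le3\cdot2^{-i}.\tag{11}$$
So $W=(V^1,V^2,\dots)$ is a mixing process with finitely many nonblank levels at each time. Let $h=\lim h^j$, and define $X$ by (5).

Beyond the last level that is nonblank at time zero, $M_j$ has a constant value $M$. If $M$ is finite then $L_j=M$ eventually. Otherwise $L_j\to\infty$, because $R>j$ in Step 1. The memory length of $W$ is at most $M$, since a blank is a memory word of each level. By Lemma 4.4, the memory length of $X$ is $M$. For every $k\le\infty$, (6) gives
$$P(M=k)=\lim_jP(M_j=k)\le\lim_j\mu(k)/s_j=\mu(k).$$
Both sides sum to one, so the memory law of $X$ is $\mu$.

By (11), with probability at least $1-3\cdot2^{-j}$ all levels above $j$ are blank on $[0,n_j]$. In that event $h$ and $h^j$ differ at these times by at most $\sum_{i>j}\eta_i\le2^{-j}/(n_j+1)$. Hence $X$ agrees with the process of stage $j$ on $[1,n_j]$ with probability at least $1-4\cdot2^{-j}$. By (10), $P(X_1^{n_j}\in\mathcal E_{n_j})>1-5\cdot2^{-j}$. ∎

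Theorems 2.1 and 3.1 together give the characterization. Call a law $\mu$ *critical* if it has infinite mean and $\liminf k\bar\mu(k)<\infty$.

*Theorem 3.2:* Let $\mathcal D$ be a set of laws that contains, together with each $\mu$, all laws of finite order at most $\operatorname{ord}\mu$. Let $\Phi$ map $\mathcal D$ to a metric space. Consider the following statements.

(i) $\Phi$ is narrowly continuous at each $\mu\in\mathcal D$ of finite mean, and widely continuous at each $\mu\in\mathcal D$ of infinite mean.

(ii) $\Phi(\mu_n)\to\Phi(\mu)$ almost surely for every stationary ergodic process with memory law $\mu\in\mathcal D$.

(iii) There are estimators $e_n$ such that $e_n(X_1^n)\to\Phi(\mu)$ in probability for every such process.

Then (i) implies (ii), and (ii) implies (iii). Conversely, (iii) implies narrow continuity at every $\mu\in\mathcal D$, and wide continuity at every $\mu\in\mathcal D$ with $k\bar\mu(k)\to\infty$. In particular, if $\mathcal D$ contains no critical law, the three statements are equivalent.

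PROOF: By Theorem 2.1(b), $\mu_n\in\mathcal D$ eventually. By parts (a) and (c), $\mu_n$ almost surely stays in any given wide neighborhood from some time on. If the mean is finite, parts (a) and (d) give the same for narrow neighborhoods. Applying this to countably many neighborhoods shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii), and suppose that one of the asserted continuity properties fails at $\mu$. Then $\mu\ne\delta_0$, since the only narrow neighborhood of $\delta_0$ is $\{\delta_0\}$. For some $c>0$, the set $\mathcal B$ of finite order laws $\nu\in\mathcal D$ with $\operatorname{dist}(\Phi(\nu),\Phi(\mu))>c$ meets every neighborhood of the relevant kind.

This is case (A) or (B) of Theorem 3.1, unless the neighborhoods are wide and $\mu(\infty)>0$. In that situation, given $\epsilon$, choose $R\ge1$ with $\bar\mu(R)\le(1+\epsilon/2)\mu(\infty)$, and put $\epsilon'=\min(1/R,\epsilon\mu(\infty)/2)$. Since tails are monotone, the wide neighborhood $\mathcal V_{\epsilon'}$ lies in the narrow neighborhood with parameter $\epsilon$. So (A) holds.

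Now apply Theorem 3.1 with $\mathcal E_n=\{\operatorname{dist}(e_n,\Phi(\mu))>c/2\}$. Its hypothesis follows from (iii), and its conclusion contradicts (iii). ∎

For several natural families of functions the critical laws cause no gap. Call a function on all laws *universally estimable* if (iii) holds for all stationary ergodic processes on $\mathcal X$. We give $[0,\infty]$ its usual compact topology.

*Theorem 3.3:*

1. Suppose that $\Phi$ takes only countably many values on the laws of each finite order. Then $\Phi$ is universally estimable if and only if $\Phi(\mu)=g(\operatorname{ord}\mu)$ for a function $g$ with $g(r)\to g(\infty)$ as $r\to\infty$.
2. Let $f:\{0,1,\dots,\infty\}\to[0,\infty]$ be finite on the integers, and put $f^*(k)=\max_{j\le k}f(j)$. Then $Ef(K)$ is universally estimable if and only if $f(k)\to f(\infty)$ and $f^*(k)/(1+f(k))$ is bounded over the integers.
3. The quantity $\sup_{k\ge1}k^pP(K>k)$ is universally estimable if $p>1$, and is not if $0<p<1$.

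In each positive case, substituting $\mu_n$ gives an almost surely consistent estimator.

PROOF: We use the fact that the truncations of $\mu$, namely the laws of $\min(K,r)$, lie in any given narrow neighborhood of $\mu$ for large $r$.

1. Sufficiency is Theorem 2.1(b). For necessity, note that the laws of a given finite order $r$ form a convex set, on which narrow continuity implies ordinary continuity. Its image under $\Phi$ is a countable connected metric space, hence a single point $g(r)$. If $\mu$ has infinite order, its truncation at $r$ has order $r$, so $g(r)\to\Phi(\mu)$.

2. Assume the two conditions. By Theorem 2.1(a), $\mu_n\to\mu$ weakly on $\{0,1,\dots,\infty\}$. This suffices if $f$ is bounded or $Ef(K)=\infty$. Otherwise $\mu(\infty)=0$ and $Ef^*(K)<\infty$. Convergence then follows from Theorem 2.1(c) for $f^*$ and Fatou's lemma for $f$ and $f^*-f$.

   Conversely, narrow continuity at $\delta_\infty$ gives $f(k)\to f(\infty)$. If the ratio is unbounded, choose $1\le j_m\le k_m$ with $f(j_m)\ge4^m(1+f(k_m))$. Then $j_m\to\infty$. Let $\mu$ be proportional to $\sum_m2^{-m}(1+f(k_m))^{-1}\delta_{k_m}$. The integral $\int f\,d\mu$ is finite, while the integral of $f$ against the truncation at $j_m$ is at least a constant times $2^m$. So narrow continuity fails.

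3. Let $p>1$. Theorem 2.1(a) gives the lower bound, which suffices if the supremum is infinite. If it is finite then $EK<\infty$, and Theorem 2.1(d) gives the upper bound.

   For $p<1$, take $\bar\mu(k)=\min(1,k^{-p})$, whose supremum is $1$. For large $m$, let $\bar\nu_m(k)=\max(\bar\mu(k),2m^{-p})$ for $k\le m$, and $\bar\nu_m(k)=0$ for $k>m$. For $\nu_m$ the supremum is $2$. We have $\bar\nu_m\to\bar\mu$ pointwise and $\bar\nu_m\le2\bar\mu$. By (1) and dominated convergence, $\nu_m$ enters every wide neighborhood of $\mu$. Since $k\bar\mu(k)\to\infty$, Theorem 3.2 excludes a consistent estimator. ∎

**Remark.** Part 1 covers every function of the set of lengths of the minimal memory words. It rules out the shortest length, the number of different lengths, the median of $K$, and $P(K=\infty)$. With $\mathcal D$ the laws of order at most two, the same argument recovers the impossibility of estimating the shortest length for chains of order at most two, shown in [12].

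The exact condition at critical laws is left open, as is the case $p=1$ of part 3. Theorem 3.1 uses infinitely many letters, and no converse to Theorem 2.1 is claimed for a fixed finite alphabet.

## IV. APPENDIX

The first lemma is the martingale form of Hoeffding's inequality [8].

*Lemma 4.1:* If $S$ is a sum of at most $n$ martingale differences, each bounded by one in absolute value, then $P(|S|>a)\le2e^{-a^2/(2n)}$ for $a>0$.

The convergence of the next series goes back to Spitzer [15]. We need a bound that does not depend on the distribution.

*Lemma 4.2:* Let $S_N$ be the partial sums of independent copies of a variable $Z\ge0$ with finite mean $a$. For $\epsilon>0$,
$$\sum_{N\ge1}\frac1NP\big(S_N>(1+\epsilon)Na\big)\le1+2\epsilon^{-2}.$$

PROOF: The case $a=0$ is trivial, so assume $a=1$. Truncation at $N$ and Chebyshev's inequality give
$$P(S_N>(1+\epsilon)N)\le NP(Z>N)+\frac{E[Z^2;Z\le N]}{\epsilon^2N}.$$
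Divide by $N$ and sum, using $\sum_NP(Z>N)\le1$ and $\sum_{N\ge z}N^{-2}\le2/z$ for $z>0$. ∎

The following is a version of Mazur's separation argument.

*Lemma 4.3:* Suppose that $\mu$ has infinite order and that $\mathcal B$ meets every wide neighborhood of $\mu$. Then, for $0<\epsilon<1$, some finite convex combination $\nu$ of elements of $\mathcal B\cap\mathcal V_\epsilon$ satisfies $\bar\nu\le(1+\epsilon)\bar\mu$.

PROOF: The sequences $(\bar\nu(k)/\bar\mu(k))_{k\ge0}$, for $\nu\in\mathcal B\cap\mathcal V_\epsilon$, belong to the Banach space $c_0$. Suppose that their convex hull misses the open convex set $O=\{v\in c_0:\sup_kv_k<1+\epsilon\}$. By the Hahn–Banach theorem, some nonzero $a\in\ell^1$ separates the two sets, taking the smaller values on $O$.

Since $a$ is bounded above on $O$, all $a_k$ are nonnegative. Normalize so that $\sum a_k=1$. The supremum of $a$ on $O$ is then $1+\epsilon$. By (1), the weight $\phi(m)=\sum_{k<m}a_k/\bar\mu(k)$ has $\int\phi\,d\mu=1$, while $\int\phi\,d\nu\ge1+\epsilon$ on $\mathcal B\cap\mathcal V_\epsilon$. So $\mathcal B$ misses the wide neighborhood given by $\phi$ and $\epsilon/2$, a contradiction. ∎

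The last two lemmas use the notation of (5).

*Lemma 4.4:* Let $L_1,L_2,\dots$ be a finite or infinite sequence of depths, and let $0<\eta_1\le1/3$ and $0<\eta_{j+1}\le\eta_j/3$. Let $J$ be an index determined by $W_0$. Suppose that $L_j$ is nondecreasing for $j\ge J$, and that the memory length of $W$ is at most $L=\sup_{j\ge J}L_j$. If
$$h=\sum_{j\ge J}\eta_jU_{1-L_j},$$
then the memory length $K$ of $X$ equals $L$ almost surely.

PROOF: Given $X_{-\infty}^0$, the variables $W_1,U_1,Y_1$ are independent. The first has its conditional distribution given $W_{-\infty}^0$, the second is fair, and the third has mean $h$. The event $\{L\le k\}$ is determined by $X_{1-k}^0$. On that event, so are $h$ and the conditional distribution of $W_1$. Hence $K\le L$.

On a memory word of length $k-1$, the function $h$ is almost surely constant. Every string of $Y$'s has positive conditional probability given $(W,U)$, so $h$ is almost surely constant on the corresponding cylinder of $(W,U)$. Reversing the sign $U_{1-k}$ preserves both this cylinder and the measure. Thus, almost surely on $\{K<k\}$, the reversal does not change $h$.

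Now suppose that $j\ge J$ is the first index with $L_j=k$. The reversal leaves $J$, the depths $L_J,\dots,L_j$ and the terms of $h$ before the $j$th unchanged. It changes the $j$th term by $2\eta_j$, and the sum of the later terms by at most $\eta_j$. So it changes $h$, and $K\ge k$. Hence $K\ge L$. ∎

The final lemma is the greedy construction behind Kraft's inequality.

*Lemma 4.5:* Let $C$ be an event of positive probability determined by $(W_{1-d}^0,U_{1-d}^0)$, and let $R\ge d$. Let $q$ be a finite measure on the integers above $R$, with total mass greater than $(1+2^{d+1-R})P(C)$. Then there is a bounded depth $L>R$ with $\langle L;C\rangle\le q$.

PROOF: For $k>R$ put $c_k=\lfloor2^{k-1-d}q(k)/P(C)\rfloor$. The assumption gives $\sum_{k>R}c_k2^{-(k-1-d)}>1$. For $k=R+1,R+2,\dots$ in turn, consider the values of the string $U_{2-k}^{-d}$, of length $k-1-d$, on which $L$ has not yet been defined. Put $L=k$ on $c_k$ of them, or on all of them if fewer remain. A finite partial sum of the series exceeds one, so the procedure terminates. The signs used are independent of $C$, and therefore
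$$P(\{L=k\}\cap C)\le c_k2^{-(k-1-d)}P(C)\le q(k).\qquad∎$$
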